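\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\adj}{adj}
\def\bs{\boldsymbol}
\def\t{^{\top}}
\def\ve{\varepsilon}
\def\B{\mathcal{B}}

\begin{document}

\title{\textbf{Worst-Case Identified Sets for the Discount Factor in Logit Entry-Exit Models with an Unknown Scrap Value}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how complicated the identified set for the discount factor can be in the stationary logit entry-exit model with $m$ exogenous market states. If the scrap value is known, linear restrictions on payoffs always leave an interval. If it is unknown, a finite identified set under linear equalities has at most $m$ points, and this bound is attained. Our main result concerns shape restrictions such as monotonicity, concavity in a scalar state, and complementarity. Let every payoff satisfy the same $n\ge 8$ independent linear inequalities, which are unaffected by adding a constant and preserved by the state transition. Then the largest possible number of connected components of the identified set lies between $2^{n-8}$ and $n^2 2^{n-1}+1$. The set is an interval if the observed log odds also satisfy these inequalities, and the lower bound needs only one violation. Under monotonicity, deciding point identification is coNP-hard, and approximating the sharp upper bound on the discount factor within any fixed error below $1/2$ is NP-hard.
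\end{abstract}

\section{Introduction}

Choice probabilities in a stationary dynamic discrete choice model do not reveal the discount factor $\beta$ unless payoffs are restricted \citep{rust,mt}. \citet{hks}, henceforth HKS, draw such restrictions from economic theory. Consider a model with $J$ states in which linear equalities determine the payoffs given $\beta$. HKS show that an informative additional equality leaves at most $J-1$ values of $\beta$, and that each shape inequality becomes a sign condition on one polynomial of degree at most $J$. They also dispense with the usual normalization of one action's payoff, which in an entry-exit model fixes the scrap value. Payoffs may then be undetermined given $\beta$. The bound for equalities survives, but inequalities are used only to screen the finitely many roots that the equalities leave. This paper asks whether shape inequalities alone admit a characterization of comparable size when the scrap value is unknown. They do not, even in the logit entry-exit model with an exogenous market state, where a known scrap value always gives a single interval.

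We obtain three sets of results for that model. First, we find the worst-case number of intervals up to a polynomial factor. Suppose that each payoff satisfies the same $n$ independent linear inequalities across market states, that adding a constant does not affect them, and that the state transition preserves them. The leading case is increasing payoffs with a stochastically monotone state. We characterize the identified set by $n2^n$ polynomial inequalities of degree at most $n$, so it has at most $n^22^{n-1}+1$ components. For every such shape with $n\ge 8$, we construct data whose identified set has more than $2^{n-8}$ components. No description by polynomial inequalities can therefore improve on the total degree of ours by more than a factor of order $n^2$.

Second, we show that very little separates the simplest case from the worst. If the log odds of staying and of entering have the same shape as the payoffs, the identified set is an interval containing zero. If just one of these $2n$ observable inequalities may fail, the exponential lower bound already applies. Within the same class of data, the positive part of the identified set can be any union of $k$ compact intervals in $(0,1)$ once $n\ge 5\lceil\sqrt{k}\rceil+4$. Under monotonicity it is NP-hard to decide whether any $\beta\in[0.9,0.99]$ fits the data.

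Third, we give the exact bound for equality restrictions. The model has one-period finite dependence, so with a known scrap value an informative equality leaves at most one discount factor. With an unknown scrap value the bound is $J/2$, and it is attained for all choice probabilities and generic transition matrices.

\subsection{Related literature}

The closest work is HKS, whose Propositions 1--3 treat payoffs that are determined by $\beta$ and whose Section 2.4 treats payoffs that are not. \citet{ad} show that an exclusion restriction can leave more than one discount factor and that, with a normalized reference payoff, finite dependence limits their number. \citet{as} establish that fixed costs, entry costs, and scrap values are not separately identified; our Lemma~\ref{lem:payoffs} is the logit form of their observation. \citet{kkls} bound counterfactuals under linear payoff restrictions when $\beta$ is known or confined to a given interval.

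Related phenomena are known for general linear programs with one parameter. \citet{murty} shows that they can have exponentially many breakpoints. When the parameter enters the constraint matrix, \citet{bgp} and \citet{bcll} prove NP-hardness, the latter building on \citet{matsui}. These results let the coefficients be chosen freely. In our problem they must come from logit choice probabilities and a shape-preserving Markov matrix, and Proposition~\ref{prop:interval} shows that this structure can force an interval. Several of our tools are borrowed. The upper bound uses the least-element argument for Leontief-type inequalities \citep{cv}. The circuits of Section~\ref{sec:lower} have nonnegative internal weights, like the networks of \citet{amos}. Repeated folding is a familiar source of oscillation \citep{telgarsky}, and encoding a binary vector in the digits of one scalar appears in \citet{matsui}. What we add is a fold that needs only one node and no negative weight, and a way to generate any such circuit from entry-exit data.

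Section~\ref{sec:model} sets up the model and gives the upper bounds. Section~\ref{sec:lower} gives the lower bounds for shape restrictions, Section~\ref{sec:example} works through a four-state example, and Section~\ref{sec:conclusion} concludes. Full proofs are in the Appendix.

\section{Identification in the Entry-Exit Model}\label{sec:model}

Inequalities, maxima, absolute values, logarithms, and the positive part $x^+\coloneqq\max\{x,0\}$ apply entrywise to vectors and matrices. We write $\bs{I}$ for an identity matrix and $\bs{1}$ for a vector of ones. An interval may be a single point or empty.

\subsection{Model and data}

In each period a firm is active (action $1$) or inactive (action $2$). It observes its previous action $y$ and a market state $w\in\{w^1,\ldots,w^m\}$, so there are $J=2m$ states. The market state is an exogenous Markov chain with transition matrix $\bs{F}$. The horizon is infinite and $\beta\in[0,1)$. Action $k$ pays $u_k(w,y)$ plus an i.i.d.\ type-I extreme value shock, where
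\[
u_1(w,1)=\pi(w),\quad u_1(w,2)=\pi(w)-ec(w),\quad u_2(w,1)=sv(w),\quad u_2(w,2)=0 .
\]
Here $\pi$ is operating profit net of fixed cost, $ec$ is the entry cost, and $sv$ is the scrap value. This is the model in Section 5 of HKS without their excluded profit shifter.

The data are $(\bs{p},\bs{q},\bs{F})$, where $p(w)\in(0,1)$ is the probability that an incumbent stays and $q(w)\in(0,1)$ is the probability that an inactive firm enters. Define $m\times 1$ vectors with entries
\[
\ell_p(w)\coloneqq\log\frac{p(w)}{1-p(w)},\qquad \ell_q(w)\coloneqq\log\frac{q(w)}{1-q(w)},\qquad \alpha(w)\coloneqq\log\frac{1-q(w)}{1-p(w)} .
\]
Given restrictions on payoffs, the identified set $\B$ consists of all $\beta\in[0,1)$ that generate the data together with some payoffs satisfying the restrictions.

\begin{lemma}\label{lem:payoffs}
The primitives $(\beta,\bs{\pi},\bs{ec},\bs{sv})$ generate the data if and only if
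\begin{equation}\label{eq:payoffs}
\bs{\pi}=\bs{sv}+\bs{\ell}_p-\beta\bs{F}(\bs{sv}+\bs{\alpha}),\qquad
\bs{\pi}-\bs{ec}=\bs{\ell}_q-\beta\bs{F}(\bs{sv}+\bs{\alpha}).
\end{equation}
\end{lemma}

In particular $\bs{ec}-\bs{sv}=\bs{\ell}_p-\bs{\ell}_q$, so $\bs{p}>\bs{q}$ means that part of the entry cost is sunk in every state.

\begin{remark}[Known scrap value]\label{rem:known}
If $\bs{sv}$ is known, the payoffs in \eqref{eq:payoffs} are affine in $\beta$. Any collection of linear equalities and inequalities then makes $\B$ an interval. Under equalities alone, $\B$ is empty, a point, or $[0,1)$.
\end{remark}

\subsection{Equality restrictions}

\begin{proposition}\label{prop:equality}
(a) Under any linear equality restrictions on $(\bs{\pi},\bs{ec},\bs{sv})$, either $\B$ has at most $m$ points or it contains all but finitely many points of $[0,1)$.

(b) Suppose $\bs{F}$ is nonsingular and the first rows of $\bs{I},\bs{F},\ldots,\bs{F}^{m-1}$ are linearly independent. For any $(\bs{p},\bs{q})$ and any $m$ distinct points of $[0,1)$, there exist $\bs{\pi}^\circ$ and $sv^\circ$ such that, under the restrictions $\bs{\pi}=\bs{\pi}^\circ$ and $sv(w^1)=sv^\circ$, the set $\B$ consists of exactly these points.
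\end{proposition}

The condition on $\bs{F}$ holds for every nonsingular irreducible tridiagonal matrix. It asks that two polynomials in the entries of $\bs{F}$ be nonzero, so it also holds generically. The restrictions in (b) determine all payoffs given $\beta$. Thus the normalization in the finite dependence bounds of \citet[Theorem 2]{ad} and HKS (Lemma 1) cannot be replaced by the rank condition of HKS (Assumption 2).

\subsection{Shape restrictions}

A vector $\bs{f}\in\mathbb{R}^m$ has the shape defined by a matrix $\bs{D}$ if $\bs{D}\bs{f}\ge\bs{0}$.

\begin{assumption}[Shape]\label{as:D}
$\bs{D}$ is a known $n\times m$ matrix of rank $n\ge1$ with $\bs{D}\bs{1}=\bs{0}$.
\end{assumption}

For a scalar state, \emph{monotonicity} is the case $(\bs{D}\bs{f})_j=f(w^{j+1})-f(w^j)$, with $n=m-1$. Concavity and convexity use second divided differences, with $n=m-2$. Complementarity on an $m_1\times m_2$ grid uses cross-differences, with $n=(m_1-1)(m_2-1)$.

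\begin{assumption}[Shape-preserving transitions]\label{as:F}
$\bs{D}\bs{F}=\bs{G}\bs{D}$ for an $n\times n$ matrix $\bs{G}$ with nonnegative entries.
\end{assumption}

By Farkas' lemma, this says that $\bs{F}\bs{f}$ has the shape whenever $\bs{f}$ does. Under monotonicity it is stochastic monotonicity of the market state.

\begin{assumption}[Every payoff has the shape]\label{as:U}
$\bs{D}\bs{\pi}\ge\bs{0}$, $\bs{D}(\bs{\pi}-\bs{ec})\ge\bs{0}$, and $\bs{D}\,\bs{sv}\ge\bs{0}$.
\end{assumption}

From now on, $\B$ is the identified set under Assumption~\ref{as:U} unless stated otherwise. Let
\[
\bs{\lambda}\coloneqq\bs{D}\bs{\ell}_p,\qquad \bs{\mu}\coloneqq\bs{D}\bs{\ell}_q,\qquad \bs{a}\coloneqq\bs{D}\bs{\alpha}.
\]
The vector $\bs{s}=\bs{D}\,\bs{sv}$ ranges over $\mathbb{R}^n$. By Lemma~\ref{lem:payoffs} and Assumption~\ref{as:F}, $\beta\in\B$ if and only if some $\bs{s}$ satisfies
\begin{equation}\label{eq:LP}
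\bs{s}\ge\bs{0},\qquad \bs{s}\ge\bs{z}-\bs{\lambda},\qquad \bs{z}\le\bs{\mu},\qquad\text{where }\bs{z}=\beta\bs{G}(\bs{a}+\bs{s}).
\end{equation}
The next result eliminates $\bs{s}$. For $S\subseteq\{1,\ldots,n\}$, let $\bs{I}_S$ be the diagonal matrix with ones in the positions in $S$ and zeros elsewhere.

\begin{proposition}\label{prop:upper}
Suppose Assumptions \ref{as:D} and \ref{as:F} hold.

(a) For each $\beta\in[0,1)$, the equation
\begin{equation}\label{eq:fixed}
\bs{z}=\beta\bs{G}\left[\bs{a}+(\bs{z}-\bs{\lambda})^+\right]
\end{equation}
has a unique solution $\bs{z}^*(\beta)$. It is continuous in $\beta$ and the data, and $\B=\{\beta\in[0,1):\bs{z}^*(\beta)\le\bs{\mu}\}$.

(b) $\B$ is the solution set in $[0,1)$ of the following $n2^n$ polynomial inequalities, each of degree at most $n$:
\begin{equation}\label{eq:poly}
\beta\adj(\bs{I}-\beta\bs{G}\bs{I}_S)\,\bs{G}(\bs{a}-\bs{I}_S\bs{\lambda})-\det(\bs{I}-\beta\bs{G}\bs{I}_S)\,\bs{\mu}\le\bs{0},\qquad S\subseteq\{1,\ldots,n\}.
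\end{equation}

(c) $\B$ has at most $n^22^{n-1}+1$ connected components.
\end{proposition}

The vector $(\bs{z}^*-\bs{\lambda})^+$ is the smallest $\bs{s}$ that gives both the scrap value and the operating profit the required shape. Part (a) says that it is enough to check the entrant's payoff at this $\bs{s}$.

\subsection{Cases in which the identified set is an interval}

\begin{proposition}\label{prop:interval}
Suppose Assumptions \ref{as:D} and \ref{as:F} hold.

(a) If $\bs{\lambda}\ge\bs{0}$ and $\bs{\mu}\ge\bs{0}$, then $\B$ is an interval containing $0$.

(b) If Assumption~\ref{as:U} is replaced by $\bs{D}\bs{\pi}\ge\bs{0}$, $\bs{D}\,\bs{ec}\ge\bs{0}$, and $\bs{D}\,\bs{sv}\ge\bs{0}$, then $\B=[0,1)$.

(c) Let the shape be monotonicity and let $\bs{p}>\bs{q}$. If Assumption~\ref{as:U} is replaced by $\bs{D}\bs{\pi}\ge\bs{0}$, $\bs{D}\,\bs{ec}\le\bs{0}$, and $\bs{D}\,\bs{sv}\le\bs{0}$, then $\beta\in\B$ implies $[\beta,1)\subseteq\B$.
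\end{proposition}

In (a), the log odds have the same shape as the payoffs, and the data cannot reject myopia. In (b), read under monotonicity, the entry cost and the scrap value rise with profitability, and the restrictions say nothing about $\beta$. In (c) they fall with profitability, as when $w$ shifts all costs together, and the data cannot reject patience without rejecting the model.

\section{Lower Bounds for Shape Restrictions}\label{sec:lower}

Call the data \emph{almost regular} if Assumption~\ref{as:F} holds, all entries of $\bs{F}$ are positive, $\bs{p}>\bs{q}$, $\bs{\mu}\ge\bs{0}$, and exactly one entry of $\bs{\lambda}$ is negative. Such data miss the hypothesis of Proposition~\ref{prop:interval}(a) by a single inequality. Under monotonicity, both choice probabilities are weakly increasing, except that the probability of staying falls between one pair of adjacent states. All constructions in this section are almost regular.

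\subsection{From circuits to data}\label{sec:circuits}

A \emph{circuit} with $N$ nodes starts from $v_0(\beta)\coloneqq1-\beta$ and defines, for $j=1,\ldots,N$,
\begin{equation}\label{eq:circuit}
\phi_j(\beta)\coloneqq c_j+\sum_{i=0}^{j-1}g_{ji}v_i(\beta),\qquad v_j(\beta)\coloneqq\beta\,\phi_j(\beta)^+ ,
\end{equation}
where $c_j\in\mathbb{R}$ and $g_{ji}\ge0$. We call $\phi_j$ the input and $v_j$ the value of node $j$. Some of the nodes $1,\ldots,N$ are designated as \emph{tests}. The circuit \emph{accepts} $\beta\in[0,1)$ if every test has value zero. It therefore always accepts $0$, and it accepts $\beta>0$ if and only if every test has a nonpositive input.

\begin{lemma}\label{lem:realize}
Consider a circuit with $N$ nodes.

(a) For every $\bs{D}$ satisfying Assumption~\ref{as:D} with $n\ge N+3$, there are almost regular data for which $\B$ is the set accepted by the circuit. For these data, $\bs{z}^*(\beta)<\bs{\mu}$ in every entry whenever $\beta\in(0,1)$ and all tests have negative inputs.

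(b) If the circuit has rational coefficients, then for monotonicity with $m=N+4$, rational almost regular data for which $\B$ is the accepted set can be computed in polynomial time.
\end{lemma}

\textit{Proof sketch.} A triangular $\bs{G}$ turns \eqref{eq:fixed} into the recursion \eqref{eq:circuit}. Two rows with entries of $\bs{a}$ of opposite signs supply the constants $c_j$. The row with a negative entry of $\bs{\lambda}$ supplies $1-\beta$, and the tests are the rows in which $\bs{\mu}$ is zero. Appendix~\ref{pf:realize} has the full argument.

Call a function of $\beta$ \emph{available} if it is a constant plus a nonnegative combination of $v_0$ and the values of the nodes built so far. Any available function can be the input of the next node. With $2d-1$ nodes we obtain the values $\beta^k$ for $1\le k\le d$ and $\beta^k(1-\beta)$ for $1\le k<d$. Since $-\beta^k=-1+\sum_{i=0}^{k-1}\beta^i(1-\beta)$, it follows that
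\begin{equation}\label{eq:avail}
\text{$2d-1$ nodes make every polynomial of degree at most $d$ available.}
\end{equation}

\subsection{The number of intervals}

To match Proposition~\ref{prop:upper}(c), each additional node must double the number of sign changes. The usual tent map does not serve, because it subtracts a positive part. We fold with the map $r\mapsto6(1-|r|)/(1+|r|)$ instead, which yields nonnegative weights.

\begin{lemma}\label{lem:fold}
There are polynomials $P_0,P_1,\ldots$ of degree at most two and constants $\gamma_1,\gamma_2,\ldots\ge0$ such that the functions
\begin{equation}\label{eq:fold}
h_k(t)=P_k(t)+\sum_{i=0}^{k-1}\gamma_{k-i}\,h_i(t)^+,\qquad k=0,1,\ldots,
\end{equation}
have the following property. For each $k\ge1$, there is an increasing sequence of $2^k+1$ points at which $h_k$ is alternately negative and positive, starting and ending with a negative value.
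\end{lemma}

\begin{proposition}\label{prop:lower}
Let $\bs{D}$ satisfy Assumption~\ref{as:D} with $n\ge8$, and let $\mathcal{I}\subset(0,1)$ be a nonempty open interval. There are almost regular data for which more than $2^{n-8}$ connected components of $\B$ meet $\mathcal{I}$. The same count holds for all sufficiently close data that satisfy Assumption~\ref{as:F}. Under monotonicity, it holds on a nonempty open set of data.
\end{proposition}

The worst-case number of components is therefore $2^{n+O(\log n)}$ for every shape. Under monotonicity this is $2^{J/2+O(\log J)}$, against one when the scrap value is known. Moreover, if $\B$ is described by sign conditions on finitely many nonzero polynomials in $\beta$, each of its boundary points in $(0,1)$ is a root of one of them. Their degrees must then sum to at least $2^{n-8}$ in the worst case, while the degrees in \eqref{eq:poly} sum to at most $n^22^n$.

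\subsection{The sets that can occur}

The location of the intervals is also unrestricted.

\begin{proposition}\label{prop:universal}
Let $\bs{D}$ satisfy Assumption~\ref{as:D} and let $k\ge1$. If $n\ge5\lceil\sqrt{k}\rceil+4$, then for every union $\mathcal{U}$ of $k$ disjoint nonempty compact intervals in $(0,1)$ there are almost regular data with $\B=\{0\}\cup\mathcal{U}$. Conversely, if every such set arises from some data satisfying Assumption~\ref{as:F}, then $n^2+3n\ge2k$.
\end{proposition}

\subsection{Computing the bounds}

A researcher may want only the endpoints of $\B$, or to know whether a conventional value of $\beta$ is admissible. These questions are hard as well.

\begin{proposition}\label{prop:hard}
Let the shape be monotonicity, and let the input be rational almost regular data $(\bs{p},\bs{q},\bs{F})$.

(a) For any fixed interval $\mathcal{I}\subset(0,1)$ with nonempty interior, it is NP-hard to distinguish the case $\B\cap\mathcal{I}\ne\emptyset$ from the case $\B=\{0\}$.

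(b) Deciding whether $\beta$ is point identified is coNP-hard.

(c) Approximating $\sup\B$ within any fixed additive error below $1/2$ is NP-hard.
\end{proposition}

\textit{Proof sketch.} A circuit with $O(L)$ nodes confines any positive $\beta$ to a finite stage of a middle-thirds Cantor set inside $\mathcal{I}$ and reads off its first $L$ digits. One further test per clause requires these digits to satisfy a given Boolean formula. Appendix~\ref{pf:hard} has the full argument.

The constant in (c) cannot be raised, because the answer $1/2$ is always within $1/2$ of the truth.

\section{Numerical Example: Four Market States}\label{sec:example}

Disconnected identified sets occur in small models with ordinary numbers. Impose monotonicity with $m=4$, and take the almost regular data
\[
\bs{p}=\begin{bmatrix}0.9\\0.9\\0.6\\0.6\end{bmatrix},\quad
\bs{q}=\begin{bmatrix}0.10\\0.55\\0.55\\0.56\end{bmatrix},\quad
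\bs{F}=\begin{bmatrix}0.6&0.2&0.1&0.1\\0.6&0.2&0.1&0.1\\0.1&0.7&0.1&0.1\\0.1&0.2&0.6&0.1\end{bmatrix},\quad\text{so that}\quad
\bs{G}=\begin{bmatrix}0&0&0\\ \frac12&0&0\\0&\frac12&0\end{bmatrix}.
\]
Then $\bs{\lambda}=(0,-\log6,0)\t$, $\bs{\mu}=(\log11,0,\log\frac{126}{121})\t$, $a_1=-\log2$, and $a_2=-\log4$. Solving \eqref{eq:fixed} row by row gives
\[
z_1^*=0,\qquad z_2^*=-\frac{\beta}{2}\log2,\qquad z_3^*=\frac{\beta}{2}\left(\log\frac32-\frac{\beta}{2}\log2\right).
\]
Only $z_3^*\le\mu_3$ can fail. With endpoints rounded to three decimals,
\[
\B=[0,\,0.256]\cup[0.914,\,1).
\]
The data fit a very impatient firm and a conventionally patient one, and reject every discount factor in between. The two extreme points of $\B$ convey none of this. Setting $\bs{sv}=\bs{0}$ would reject the model at every $\beta$, because it gives $(\bs{D}\bs{\pi})_2=-\log6+\frac{\beta}{2}\log2<0$.

\section{Conclusion}\label{sec:conclusion}

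In the logit entry-exit model, leaving the scrap value unknown raises the worst case from one point to $J/2$ points under informative equalities. Under $n$ shape inequalities per payoff that the transition preserves, it raises the worst case from one interval to $2^{n+O(\log n)}$ intervals. The characterization of HKS, with one polynomial of low degree per inequality, therefore cannot be extended to payoffs that $\beta$ does not determine.

These are worst-case statements about population data. The large constructions use transitions close to independent draws, and their fine structure need not be detectable in samples of realistic size. We leave open the factor of order $n^2$ between our bounds, and the number of components under particular transition families such as discretized autoregressions.

\appendix

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:payoffs}}

Let $p_k(w,y)$ be the probability of action $k$, and let $\gamma_E$ be Euler's constant. The primitives generate the data if and only if there are vectors $\bs{V}_1,\bs{V}_2\in\mathbb{R}^m$ with
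\begin{equation}\label{eq:HM}
u_k(w,y)+\beta(\bs{F}\bs{V}_k)(w)=V_y(w)-\gamma_E+\log p_k(w,y)\qquad\text{for all }k,y,w .
\end{equation}
Necessity is the logit case of the inversion of \citet{hm}, with $V_y(w)$ the integrated value function. For sufficiency, exponentiating \eqref{eq:HM} and summing over $k$ gives the integrated Bellman equation, and the implied logit probabilities are then $p_k$.

The equation for $(k,y)=(2,2)$ determines $\bs{V}_2$, because $\bs{I}-\beta\bs{F}$ is invertible. Given this, the equation for $(2,1)$ is equivalent to $\bs{V}_1-\bs{V}_2=\bs{sv}+\bs{\alpha}$. Subtracting the equation for $(2,y)$ from that for $(1,y)$ shows that the remaining two equations are equivalent to \eqref{eq:payoffs}. \qed

\subsection{Proof of Proposition \ref{prop:equality}}

(a) Put $\bs{x}=\bs{sv}+\bs{\alpha}$. By \eqref{eq:payoffs}, the restrictions take the form $\bs{M}(\beta)\bs{x}=\bs{d}$, where $\bs{M}(\beta)$ has $m$ columns and is affine in $\beta$, and $\bs{d}$ does not depend on $\beta$. Let $\rho\le m$ be the maximum rank of $\bs{M}(\beta)$ over $\beta$. It is attained at all but finitely many $\beta$. If $[\bs{M}(\beta),\bs{d}]$ has rank at most $\rho$ for all $\beta$, the system is solvable wherever $\bs{M}(\beta)$ has rank $\rho$. Otherwise some minor of $[\bs{M}(\beta),\bs{d}]$ of order $\rho+1$ is a nonzero polynomial. This minor must use the column $\bs{d}$, so its degree is at most $\rho$. It vanishes wherever the system is solvable, and hence $|\B|\le m$.

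(b) Let $\bs{e}$ be the first unit vector, $\bs{b}=\bs{\pi}^\circ+\bs{\alpha}-\bs{\ell}_p$, and $c=sv^\circ+\alpha(w^1)$. The restriction $\bs{\pi}=\bs{\pi}^\circ$ means $\bs{x}=(\bs{I}-\beta\bs{F})^{-1}\bs{b}$. Thus $\B$ is the set of roots in $[0,1)$ of
\[
R_{\bs{b},c}(\beta)\coloneqq\det(\bs{I}-\beta\bs{F})\left[\bs{e}\t(\bs{I}-\beta\bs{F})^{-1}\bs{b}-c\right],
\]
a polynomial of degree at most $m$. If it is identically zero, expanding the bracket in powers of $\beta$ gives $\bs{e}\t\bs{F}^k(\bs{F}\bs{b})=0$ for all $k\ge0$. The hypotheses on $\bs{F}$ then give $\bs{b}=\bs{0}$, and so $c=0$. The linear map $(\bs{b},c)\mapsto R_{\bs{b},c}$ is therefore injective between spaces of dimension $m+1$, and hence onto. Choose $(\bs{b},c)$ so that $R_{\bs{b},c}$ is the monic polynomial with the prescribed roots. \qed

\subsection{Proof of Proposition \ref{prop:upper}}

Let $\bs{E}$ be a right inverse of $\bs{D}$. Assumption~\ref{as:F} gives $\bs{G}^k=\bs{D}\bs{F}^k\bs{E}$, so $\bs{G}$ is continuous in $\bs{F}$ and its powers are bounded. Let $\Phi(\bs{z})$ be the right-hand side of \eqref{eq:fixed}. Then $|\Phi^k(\bs{z})-\Phi^k(\bs{z}')|\le\beta^k\bs{G}^k|\bs{z}-\bs{z}'|$. Some iterate of $\Phi$ is thus a contraction, and $\Phi$ has a unique fixed point $\bs{z}^*$.

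The matrix $\bs{G}\bs{I}_S$ is nonnegative and at most $\bs{G}$. Hence $(\bs{I}-\beta\bs{G}\bs{I}_S)^{-1}=\sum_k(\beta\bs{G}\bs{I}_S)^k$ exists and is nonnegative for $\beta\in[0,1)$. The determinant of $\bs{I}-\beta\bs{G}\bs{I}_S$ equals one at $\beta=0$ and never vanishes on $[0,1)$, so it is positive there. Define
\[
\bs{z}^S\coloneqq\beta(\bs{I}-\beta\bs{G}\bs{I}_S)^{-1}\bs{G}(\bs{a}-\bs{I}_S\bs{\lambda}).
\]
Suppose $\bs{s}$ satisfies the first two inequalities of \eqref{eq:LP}, with $\bs{z}=\beta\bs{G}(\bs{a}+\bs{s})$. Then $\bs{s}\ge\bs{I}_S(\bs{z}-\bs{\lambda})$, so $(\bs{I}-\beta\bs{G}\bs{I}_S)\bs{z}\ge\beta\bs{G}(\bs{a}-\bs{I}_S\bs{\lambda})$. It follows that $\bs{z}\ge\bs{z}^S$ for every $S$. This applies to $\bs{s}^*=(\bs{z}^*-\bs{\lambda})^+$, whose associated $\bs{z}$ is $\bs{z}^*$. Also $\bs{z}^*=\bs{z}^S$ for $S=\{j:z_j^*>\lambda_j\}$. Therefore $\bs{z}^*=\max_S\bs{z}^S$, which is continuous in $\beta$ and the data.

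If \eqref{eq:LP} has a solution, then $\bs{z}^*=\max_S\bs{z}^S\le\bs{z}\le\bs{\mu}$. If $\bs{z}^*\le\bs{\mu}$, then $\bs{s}^*$ solves \eqref{eq:LP}. This proves (a). Multiplying $\bs{z}^S\le\bs{\mu}$ by the positive determinant gives (b).

For (c), take points $\beta_1<\cdots<\beta_k$ in distinct components of $\B$. Between $\beta_i$ and $\beta_{i+1}$, some polynomial in \eqref{eq:poly} is positive somewhere. Since it is nonpositive at both points, one of its maximal intervals of positivity lies between them. A polynomial of degree at most $n$ has at most $n/2$ bounded maximal intervals of positivity, because each has two roots as endpoints and a shared endpoint is a multiple root. Hence $k-1\le n2^n\cdot n/2$. \qed

\subsection{Proof of Proposition \ref{prop:interval}}

(a) At $\beta=0$, $\bs{s}=\bs{0}$ solves \eqref{eq:LP}. Let $(\bs{s},\bs{z})$ solve \eqref{eq:LP} at $\beta$, and let $t\in[0,1]$. At $t\beta$, take $t\bs{s}\ge\bs{0}$. The associated vector is $\bs{z}'=t\beta\bs{G}(\bs{a}+t\bs{s})\le t\bs{z}$. Hence $\bs{z}'\le t\bs{\mu}\le\bs{\mu}$ and $\bs{z}'-\bs{\lambda}\le t(\bs{z}-\bs{\lambda})\le t\bs{s}$, so $t\beta\in\B$.

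(b) Take $\bs{s}=M(\bs{I}-\beta\bs{G})^{-1}\bs{1}\ge M\bs{1}$ with $M>0$. Then $\bs{D}\bs{\pi}=M\bs{1}+\bs{\lambda}-\beta\bs{G}\bs{a}$ and $\bs{D}\,\bs{ec}=\bs{s}+\bs{\lambda}-\bs{\mu}$. Both are nonnegative for large $M$.

(c) Put $\bs{x}=\bs{a}+\bs{s}$, $\bs{b}=\bs{a}-\bs{\lambda}$, and $\bs{d}=\bs{a}-\bs{\lambda}+\bs{\mu}$. The restrictions read
\begin{equation}\label{eq:cost}
\bs{x}\ge\bs{b}+\beta\bs{G}\bs{x},\qquad \bs{x}\le\bs{d},\qquad \bs{x}\le\bs{a}.
\end{equation}
The vectors $\bs{b}$ and $\bs{d}$ are the first differences of $\log((1-q)/p)$ and $\log(q/p)$. In the identity
\[
\frac{1-q}{p}=\frac{1-q/p}{1-e^{-\alpha}},
\]
the numerator and the denominator on the right are positive because $p>q$. So $a_j>0$ and $d_j>0$ together imply $b_j<0$.

Let $\bs{x}$ solve \eqref{eq:cost} at $\beta$, and put $\bs{x}'=\min\{\bs{x},\bs{0}\}$. The two upper bounds hold for $\bs{x}'$. If $x_j\le0$, then $x'_j=x_j\ge b_j+\beta(\bs{G}\bs{x}')_j$. If $x_j>0$, then $a_j,d_j>0$, so $x_j'=0>b_j\ge b_j+\beta(\bs{G}\bs{x}')_j$. Thus $\bs{x}'$ solves \eqref{eq:cost} at $\beta$. Because $\bs{G}\bs{x}'\le\bs{0}$, it does so at every larger discount factor. \qed

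\subsection{Proof of Lemma \ref{lem:realize}}\label{pf:realize}

(a) By adding nodes with zero input that are not tests, assume $n=N+3$. Label the rows of $\bs{D}$, in order, by $\oplus,\ominus,0,1,\ldots,N$. Let $\bs{E}$ be a right inverse of $\bs{D}$, and put $\tau\coloneqq1/(m\|\bs{E}\|\|\bs{D}\|)$, where $\|\cdot\|$ is the largest absolute entry.

\emph{Step 1: choice probabilities.} We find $\bs{p}>\bs{q}$ and $\sigma>0$ such that
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] $\lambda_\oplus,\lambda_\ominus\ge0$, $\lambda_0=-\sigma$, and $\lambda_j=0$ for $j\ge1$;
\item[(ii)] $\bs{\mu}\ge\bs{0}$, and for $j\ge1$, $\mu_j=0$ if and only if $j$ is a test;
\item[(iii)] $a_\oplus>0>a_\ominus$ and $\sigma\le\tau|a_\ominus|/2$.
\end{itemize}
Set $\bs{\ell}_p=(\log2)\bs{1}+\eta\bs{E}\bs{\lambda}^\circ$ and $\bs{\ell}_q=-(\log2)\bs{1}+\eta\bs{E}\bs{\mu}^\circ$. The pair $(\lambda^\circ_j,\mu^\circ_j)$ is $(1,1)$ in row $\oplus$, $(1,3)$ in row $\ominus$, $(-\tau/12,1)$ in row $0$, $(0,0)$ at tests, and $(0,1)$ at the other nodes. For $\eta>0$, (i) and (ii) hold with $\sigma=\eta\tau/12$. Since $\alpha=\log(1+e^{\ell_p})-\log(1+e^{\ell_q})$, a Taylor expansion gives
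\[
\bs{a}=\tfrac{\eta}{3}\left(2\bs{\lambda}^\circ-\bs{\mu}^\circ\right)+O(\eta^2).
\]
So $a_\oplus=\eta/3+O(\eta^2)$ and $a_\ominus=-\eta/3+O(\eta^2)$. Fix $\eta$ small enough that (iii) holds and $\bs{p}>\bs{q}$.

\emph{Step 2: transitions.} Put $c_0=-1$ and let $\ve\in(0,1)$. For $j=0,\ldots,N$, define
\[
G_{ji}\coloneqq\ve^{j-i}g_{ji}\ \ (0\le i<j),\qquad
\xi_j\coloneqq\sigma\ve^jc_j-\sum_{i=0}^{j-1}G_{ji}a_i,\qquad
G_{j\oplus}\coloneqq\frac{\xi_j^+}{a_\oplus},\qquad G_{j\ominus}\coloneqq\frac{(-\xi_j)^+}{|a_\ominus|}.
\]
All other entries of $\bs{G}$ are zero. Then $\bs{G}$ is nonnegative and
\begin{equation}\label{eq:Ga}
(\bs{G}\bs{a})_j=\sigma\ve^jc_j,\qquad j=0,\ldots,N.
\end{equation}
Row $0$ of $\bs{G}$ sums to $\sigma/|a_\ominus|\le\tau/2$, and rows $1,\ldots,N$ are $O(\ve)$. Choose $\ve$ so small that
\begin{equation}\label{eq:eps}
\bs{1}\t\bs{G}\bs{1}<\tau\qquad\text{and}\qquad \sigma\ve^j\max_{\beta\in[0,1]}v_j(\beta)<\mu_j\quad\text{for every $j\ge1$ that is not a test.}
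\end{equation}
Let $\bs{F}\coloneqq\bs{1}\bs{1}\t/m+\bs{E}\bs{G}\bs{D}$. Each entry of $\bs{E}\bs{G}\bs{D}$ is less than $1/m$ in absolute value, so $\bs{F}$ has positive entries. Since $\bs{D}\bs{1}=\bs{0}$, we have $\bs{F}\bs{1}=\bs{1}$ and $\bs{D}\bs{F}=\bs{G}\bs{D}$. The data are almost regular.

\emph{Step 3: the identified set.} Define $\bs{z}$ by $z_\oplus=z_\ominus=0$, $z_0=-\sigma\beta$, and $z_j=\sigma\ve^j\beta\phi_j(\beta)$ for $j\ge1$. By (i), $(\bs{z}-\bs{\lambda})^+$ is zero in rows $\oplus$ and $\ominus$ and equals $\sigma\ve^jv_j(\beta)$ in each row $j\ge0$. Together with \eqref{eq:Ga} and \eqref{eq:circuit}, this shows that $\bs{z}$ solves \eqref{eq:fixed}, so $\bs{z}=\bs{z}^*(\beta)$.

In rows $\oplus$, $\ominus$, and $0$ we have $z_j\le0\le\mu_j$. At a node that is not a test, $z_j\le\sigma\ve^jv_j(\beta)<\mu_j$. At a test, $z_j\le\mu_j=0$ if and only if $v_j(\beta)=0$. By Proposition~\ref{prop:upper}(a), $\B$ is the accepted set. The claim about strict inequalities follows because the probabilities of Step 1 have $\mu_\oplus,\mu_\ominus,\mu_0>0$.

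(b) Apart from that last claim, Steps 2 and 3 use only $\bs{p}>\bs{q}$ and (i)--(iii). Under monotonicity take $E_{ij}=1$ for $i>j$ and $E_{ij}=0$ otherwise, so that $\tau=1/m$. Let $\kappa=1+1/(20m)$ and $\theta=\log\kappa$. Start from $p(w^1)=1/(1+\kappa)$ and $q(w^1)=1/10$. Each row of $\bs{D}$ corresponds to a move from one state to the next, and we change the probabilities as follows.
\begin{center}
\begin{tabular}{llccc}
\hline
Row & Change & $\lambda_j$ & $\mu_j$ & $a_j$\\
\hline
$\oplus$ & $p$ becomes $\kappa/(1+\kappa)$ & $2\theta$ & $0$ & $\theta$\\
$\ominus$ & $1-q$ is divided by $\kappa^{4m}$ & $0$ & $>0$ & $-4m\theta$\\
$0$ & $p$ returns to $1/(1+\kappa)$ & $-2\theta$ & $0$ & $-\theta$\\
test & none & $0$ & $0$ & $0$\\
other node & $1-q$ is divided by $\kappa$ & $0$ & $>\theta$ & $-\theta$\\
\hline
\end{tabular}
\end{center}
Conditions (i)--(iii) hold with $\sigma=2\theta$. In every state $1-q\ge0.9\kappa^{-5m}\ge0.9e^{-1/4}>0.7$, so $q<0.3<p$.

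Let $K\ge1$ be the least integer that bounds all $|c_j|$ and $g_{ji}$, and take $\ve=1/(8m^3K)$. For $j\ge1$ we have $\sum_{i=0}^{j-1}G_{ji}\le mK\ve$ and $|\xi_j|\le(m+2)K\ve\theta$, so row $j$ sums to at most $3mK\ve$. Hence $\bs{1}\t\bs{G}\bs{1}\le1/(2m)+3/(8m)<\tau$. By induction, $1+\sum_{i\le j}v_i\le2(1+K)^j$ on $[0,1]$. Therefore $\sigma\ve^jv_j\le4\theta\,(\ve(1+K))^j\le\theta$ for $j\ge1$, and \eqref{eq:eps} holds. Because $\sigma$ and all entries of $\bs{a}$ are integer multiples of $\theta$, the factor $\theta$ cancels from $\bs{G}$. Thus $\bs{p}$, $\bs{q}$, and $\bs{F}$ are rational and computable in polynomial time. \qed

\subsection{Proof of Lemma \ref{lem:fold}}

Starting from $(x_0,y_0)=(t,1)$, define
\[
x_{k+1}=6(y_k-|x_k|),\qquad y_{k+1}=y_k+|x_k|,\qquad h_k(t)\coloneqq x_ky_k .
\]
Then $y_k\ge1$, and $(x_{k+1},y_{k+1})=\bs{T}(-|x_k|,y_k)$, where
\[
\bs{T}=\begin{bmatrix}6&6\\-1&1\end{bmatrix},\qquad
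\bs{T}^k=\begin{bmatrix}3A-2C&6(A-C)\\C-A&3C-2A\end{bmatrix},\qquad A=4^k,\quad C=3^k .
\]
The formula for $\bs{T}^k$ holds for $k=0,1$, and hence for all $k$ because $\bs{T}$ has eigenvalues $3$ and $4$.

\emph{The recursion.} Let the quadratic form $Q_k(x,y)$ be the product of the two coordinates of $\bs{T}^k(x,y)$. Its coefficient on $xy$ is
\[
(3A-2C)(3C-2A)-6(A-C)^2=-(4A-3C)(3A-4C).
\]
Write this coefficient as $-\gamma_k/2$. For $k\ge1$ we have $3A\ge4C$, so $\gamma_k\ge0$. Replacing $x_i$ by $-|x_i|$ leaves $x_i^2$ and $y_i^2$ unchanged. Because $y_i>0$, it changes $x_iy_i$ by $-2h_i^+$. Hence, for $j\ge0$,
\[
Q_j(x_{i+1},y_{i+1})=Q_{j+1}(-|x_i|,y_i)=Q_{j+1}(x_i,y_i)+\gamma_{j+1}h_i^+ .
\]
Applying this $k$ times to $h_k=Q_0(x_k,y_k)$ gives \eqref{eq:fold} with $P_k(t)=Q_k(t,1)$.

\emph{The signs.} The function $h_k$ has the sign of $x_k/y_k=f^k(t)$, where $f^k$ is the $k$th iterate of $f(r)=6(1-|r|)/(1+|r|)$. We have $f(\pm2)=-2$ and $f(\pm\frac12)=2$, and $f$ maps each of $[-2,-\frac12]$ and $[\frac12,2]$ monotonically onto $[-2,2]$. We claim that $f^k$ takes the values $-2,2,\ldots,2,-2$ on some increasing sequence of $2^k+1$ points of $[-2,2]$. For $k=1$ take $-2,\frac12,2$. Given the sequence for $k$, its preimages in the two intervals form two sequences on which $f^{k+1}$ takes the same alternating values. Joining them and dropping the first point of the second gives the $2^{k+1}+1$ points required. \qed

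\subsection{Proof of Proposition \ref{prop:lower}}

Let $L=n-7\ge1$, $\beta_0\in\mathcal{I}$, and $\delta>0$. By \eqref{eq:avail}, three nodes make all quadratics available. Add $L+1$ nodes, for $k=0,\ldots,L$, with inputs
\[
\widetilde h_k(\beta)=P_k\!\left(\frac{\beta-\beta_0}{\delta}\right)+\sum_{i=0}^{k-1}\frac{\gamma_{k-i}}{\beta_0}\,\beta\,\widetilde h_i(\beta)^+ .
\]
Each input is available, because $\beta\widetilde h_i^+$ is the value of an earlier node and $\gamma_{k-i}\ge0$. Make the last node the only test. The circuit has $L+4=n-3$ nodes.

For fixed $t$, induction on $k$ and \eqref{eq:fold} give $\widetilde h_k(\beta_0+\delta t)\to h_k(t)$ as $\delta\to0$. Let $t_0<\cdots<t_{2^L}$ be the points that Lemma~\ref{lem:fold} provides for $h_L$. Fix $\delta$ so small that each $\beta^{(i)}=\beta_0+\delta t_i$ lies in $\mathcal{I}$ and $\widetilde h_L(\beta^{(i)})$ is negative for even $i$ and positive for odd $i$. For the data of Lemma~\ref{lem:realize}(a), $\beta^{(i)}\in\B$ exactly when $i$ is even. So at least $2^{L-1}+1=2^{n-8}+1$ components of $\B$ meet $\mathcal{I}$.

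For even $i$, all entries of $\bs{z}^*(\beta^{(i)})-\bs{\mu}$ are negative, and for odd $i$ some entry is positive. By the continuity in Proposition~\ref{prop:upper}(a), these finitely many strict inequalities persist for all nearby data satisfying Assumption~\ref{as:F}.

Under monotonicity the null space of $\bs{D}$ is spanned by $\bs{1}$, so $\bs{D}\bs{F}=(\bs{D}\bs{F}\bs{E})\bs{D}$ for every transition matrix $\bs{F}$. Assumption~\ref{as:F} then says only that $\bs{D}\bs{F}\bs{E}$ is nonnegative. Adding a small positive constant to every entry of $\bs{G}$ in $\bs{F}=\bs{1}\bs{1}\t/m+\bs{E}\bs{G}\bs{D}$ gives nearby data at which this holds strictly. The count therefore holds on a neighborhood of those data. \qed

\subsection{Proof of Proposition \ref{prop:universal}}

Let $d=\lceil\sqrt{k}\rceil$. By \eqref{eq:avail}, $4d-1$ nodes make all polynomials of degree at most $2d$ available. Add two tests with inputs $\min\mathcal{U}-\beta$ and $\beta-\max\mathcal{U}$. Divide the $k-1$ open gaps $(l_i,r_i)$ between the intervals of $\mathcal{U}$ into at most $d$ nonempty groups of at most $d$ gaps each. For each group add a test with input $-\prod_i(\beta-l_i)(\beta-r_i)$, the product running over the group. Since the gaps are disjoint, this input is positive exactly on the gaps of that group. The circuit has at most $5d+1$ nodes and accepts $\{0\}\cup\mathcal{U}$, so Lemma~\ref{lem:realize}(a) gives the first claim.

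For the converse, \eqref{eq:LP} defines $\B$ by a first-order formula in $(\bs{G},\bs{a},\bs{\lambda},\bs{\mu})\in\mathbb{R}^{n^2+3n}$. By the Tarski--Seidenberg theorem, the parameters for which $\B$ has the form $\{0\}\cup\mathcal{U}$ form a semialgebraic set, and the map from these parameters to the $2k$ endpoints of $\mathcal{U}$ is semialgebraic. By hypothesis its image contains a nonempty open subset of $\mathbb{R}^{2k}$. A semialgebraic map does not increase dimension \citep[Theorem 2.8.8]{bcr}, so $n^2+3n\ge2k$. \qed

\subsection{Proof of Proposition \ref{prop:hard}}\label{pf:hard}

We reduce from 3SAT. Take a formula in $L\ge1$ variables with three literals per clause. Fix a rational $\overline\beta$ in the interior of $\mathcal{I}$. Choose a rational $\underline\beta<\overline\beta$ in $\mathcal{I}$, with $O(\log(L+1))$ bits, such that $\underline\beta/\overline\beta\ge1-1/(100L)$. Then
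\begin{equation}\label{eq:window}
0.99\le(\beta/\overline\beta)^k\le1\qquad\text{for }\beta\in[\underline\beta,\overline\beta]\text{ and }0\le k\le L.
\end{equation}

Let $Z_0=[\underline\beta,\overline\beta]$ and $t_0=(\beta-\underline\beta)/(\overline\beta-\underline\beta)$. Given $t_k:Z_k\to[0,1]$, let $Z_{k+1}=\{\beta\in Z_k:t_k\notin(\frac13,\frac23)\}$. On $Z_{k+1}$ define the digit $\omega_{k+1}$ to be $0$ if $t_k\le\frac13$ and $1$ if $t_k\ge\frac23$, and put $t_{k+1}=3t_k-2\omega_{k+1}$. These are the stages of the middle-thirds Cantor set, and every string $(\omega_1,\ldots,\omega_L)\in\{0,1\}^L$ occurs on $Z_{L+1}$.

\emph{The Cantor set.} Make all polynomials of degree at most $L+1$ available, and add tests with inputs $\underline\beta-\beta$ and $\beta-\overline\beta$. The following statement then holds for $k=0$.
\begin{quote}
$(H_k)$\quad The circuit accepts $\{0\}\cup Z_k$, and there are available functions that agree on $Z_k$ with $\beta^k(1-t_k^2)$ and $\beta^k(1-(1-t_k)^2)$.
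\end{quote}
Assume $(H_k)$ for some $k\le L$. We have the identity
\[
(1-c)(1-t^2)+c\left(1-(1-t)^2\right)=1-c(1-c)-(t-c)^2,
\]
and both $\beta^k$ and $-\beta^k$ are available. So for all $c\in[0,1]$, $M\ge0$, and $M'\in\mathbb{R}$, some available function agrees on $Z_k$ with $\beta^k[M'-M(t_k-c)^2]$.

Add a test whose input on $Z_k$ is $\beta^k[\frac1{36}-(t_k-\frac12)^2]$. The accepted set becomes $\{0\}\cup Z_{k+1}$. Add four more nodes, using $c=i/3$, whose values on $Z_k$ are
\[
b_{k,i}=\beta^{k+1}\left[1-(3t_k-i)^2\right]^+,\qquad i=0,1,2,3 .
\]
Consider $\beta\in Z_{k+1}$. If $\omega_{k+1}=0$, then $3t_k=t_{k+1}\in[0,1]$, so
\[
b_{k,0}=\beta^{k+1}(1-t_{k+1}^2),\qquad b_{k,1}=\beta^{k+1}\left(1-(1-t_{k+1})^2\right),\qquad b_{k,2}=b_{k,3}=0 .
\]
If $\omega_{k+1}=1$, then $3t_k=2+t_{k+1}$, and the same holds with the pairs $(b_{k,0},b_{k,1})$ and $(b_{k,2},b_{k,3})$ exchanged. The functions $b_{k,0}+b_{k,2}$ and $b_{k,1}+b_{k,3}$ therefore establish $(H_{k+1})$. We continue until $(H_{L+1})$ holds.

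\emph{The clauses.} For $k=1,\ldots,L$, define the available functions
\[
\chi_{k,0}=\overline\beta^{\,-k}(b_{k-1,0}+b_{k-1,1}),\qquad \chi_{k,1}=\overline\beta^{\,-k}(b_{k-1,2}+b_{k-1,3}).
\]
Let $\beta\in Z_{L+1}$. If $\omega\ne\omega_k$, then $\chi_{k,\omega}=0$. If $\omega=\omega_k$, then
\[
\chi_{k,\omega}=(\beta/\overline\beta)^k\left[1+2t_k(1-t_k)\right]\in\left[0.99,\tfrac{13}{9}\right],
\]
by \eqref{eq:window} and because $t_k\notin(\frac13,\frac23)$. Read $\omega_k$ as the truth value of variable $k$. For each literal in variable $k$, take the function $\chi_{k,\omega}$ for the value $\omega$ that makes the literal false. For each clause, add a test whose input is the sum of its three functions minus $2.9$. If the clause is false, the sum is at least $2.97$ and the test rejects. If it is true, the sum is at most $26/9<2.9$ and the test accepts.

The circuit thus accepts $0$ and exactly those $\beta\in Z_{L+1}\subset\mathcal{I}$ whose digits satisfy the formula. Its number of nodes is linear in the size of the formula, and its coefficients are rationals computable in polynomial time. Lemma~\ref{lem:realize}(b) converts it into rational almost regular data. For these data $\B=\{0\}$ if the formula is unsatisfiable, and otherwise $\B$ contains both $0$ and a point of $\mathcal{I}$. This proves (a) and (b).

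For (c), given an error $\epsilon<1/2$, choose $\mathcal{I}\subset(2\epsilon,1)$. Then $\sup\B$ is either $0$ or greater than $2\epsilon$, and an approximation within $\epsilon$ tells the two cases apart. \qed

\end{document}
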